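# Nonconvex Bundle Methods: Convergence of the Iterates on Definable Functions and a Counterexample for the Limited Memory Bundle Method

Claude

*Autonomous unpublished manuscript*

In this paper we prove a Łojasiewicz-type inequality for the aggregate subgradients of bundle methods. It holds for every locally Lipschitz continuous function definable in an o-minimal structure, with no convexity or regularity assumption, and it gives a criterion for the whole sequence of iterates to converge. We also show that the global convergence theorem of Haarala, Miettinen and Mäkelä for the limited memory bundle method is false, already for a smooth convex function of two variables. We repair the method by bounding the eigenvalues of its matrices. If the objective is definable with a bounded level set, and the locality measure has a distance term with exponent in $[1,2]$, then the repaired method converges to a single stationary point along a path of finite length.

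**Keywords:** Nondifferentiable programming, bundle methods, limited memory methods, global convergence, Kurdyka–Łojasiewicz inequality, o-minimal structures.

## 1 Introduction

We consider the problem

$$\begin{cases}\text{minimize} & f(\mathbf x)\\ \text{subject to} & \mathbf x\in\mathbb R^n,\end{cases}$$

where $f$ is locally Lipschitz continuous. At each point we can compute the value of $f$ and one element of the Clarke subdifferential $\partial f$.

Bundle methods for nonconvex problems [14, 18] form a search direction from a convex combination of subgradients taken at trial points. A subgradient $\boldsymbol\xi\in\partial f(\mathbf y)$ used at $\mathbf x$ is penalized by the locality measure

$$\beta=\max\{|f(\mathbf x)-f(\mathbf y)-\boldsymbol\xi^T(\mathbf x-\mathbf y)|,\ \gamma\|\mathbf x-\mathbf y\|^\omega\}.\tag{1}$$

The variable metric bundle method [20] combines only three subgradients at a time. The limited memory bundle method of Haarala, Miettinen and Mäkelä [12, 13] adds limited memory quasi-Newton matrices. The convergence theorems for all these methods assert that accumulation points are stationary. They do not say whether the iterates converge.

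For other descent methods, that question is answered by the Kurdyka–Łojasiewicz inequality [1, 4, 5, 16]. It is available for definable functions, which include semialgebraic functions and functions built from these with exponentials and logarithms. However, it bounds subgradients at one point. An aggregate of subgradients from different points can vanish although each of them is large. Noll [19] discusses the difficulty of applying the inequality to bundle methods, and Atenas et al. [3] obtain convergence for weakly convex functions under an error bound. Lower bounds for combinations of nearby subgradients are studied in [10, 15, 17] near minimizers with quadratic growth and further structure.

Our main result (Theorem 3) is an inequality for aggregates that needs only Lipschitz continuity and definability. It uses both terms of (1). The resulting convergence criterion (Corollary 4) covers the exponents $1\le\omega\le2$, and it is false for every $\omega>2$. To our knowledge, convergence of the iterates of a bundle method has not been proved before for this class of functions.

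The criterion cannot be applied directly to the method of [12], because even the claim about accumulation points fails for it. For every memory size and all parameter values, we construct a convex $C^\infty$ function on which no accumulation point is stationary (Theorem 2). Failures of BFGS-type methods are known for nonconvex functions [8] and nonsmooth convex functions [2, 21]. Ours is caused by the combination of limited memory and the step length control. Our statements concern the algorithm as specified in [12], and we make no claim about software implementations.

The rest of the paper has three parts. Section 2 contains the method, the counterexample and the repair. In Section 3 we prove the inequality and the convergence theorems, and Section 4 concludes.

## 2 Limited Memory Bundle Method

We first give the frame shared by the original and the repaired method. The two differ only in how the matrix $D_k$ and the scaling parameter $\theta_k\in(0,1]$ are chosen.

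**Algorithm 1.** (Bundle Method with Three Subgradients).

*Data:* Step size bounds $0<t_{min}<1<t_{max}$, parameters $\gamma\ge0$ and $\omega\ge1$, and a tolerance $\varepsilon\ge0$. Positive line search parameters with $\varepsilon_L<\varepsilon_T<\varepsilon_R-\varepsilon_A$ and $\varepsilon_R<1/2$.

*Step 0:* (*Initialization.*) Choose $\mathbf x_1$ and $\boldsymbol\xi_1\in\partial f(\mathbf x_1)$. Set $k=1$.

*Step 1:* (*New basic point.*) Set $m=k$, $\tilde{\boldsymbol\xi}_k=\boldsymbol\xi_k$ and $\tilde\beta_k=0$.

*Step 2:* (*Direction finding.*) Determine $D_k$ and $\theta_k$. Set
$$\mathbf d_k=-D_k\tilde{\boldsymbol\xi}_k,\qquad w_k=\tilde{\boldsymbol\xi}_k^TD_k\tilde{\boldsymbol\xi}_k+2\tilde\beta_k .$$
If $w_k\le\varepsilon$, stop.

*Step 3:* (*Line search.*) Obtain $\mathbf y_{k+1}$, $\boldsymbol\xi_{k+1}$ and $\beta_{k+1}$ from Algorithm 2. Form the correction pair $\mathbf s_k=\mathbf y_{k+1}-\mathbf x_k$, $\mathbf u_k=\boldsymbol\xi_{k+1}-\boldsymbol\xi_m$. After a serious step, set $\mathbf x_{k+1}=\mathbf y_{k+1}$, increase $k$ and go to Step 1.

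*Step 4:* (*Aggregation.*) Set $\mathbf x_{k+1}=\mathbf x_k$. Let $(\tilde{\boldsymbol\xi}_{k+1},\tilde\beta_{k+1})$ minimize $\boldsymbol\xi^TD_k\boldsymbol\xi+2\beta$ over the convex hull of $(\boldsymbol\xi_m,0)$, $(\boldsymbol\xi_{k+1},\beta_{k+1})$ and $(\tilde{\boldsymbol\xi}_k,\tilde\beta_k)$. Increase $k$ and go to Step 2.

**Algorithm 2.** (Line Search).

*Step 0:* Choose an initial step size $t\in[t_{min},t_{max})$. Set $t_A=0$ and $t_U=t$.

*Step 1:* Set $\mathbf y=\mathbf x_k+t\theta_k\mathbf d_k$. Compute $\boldsymbol\xi\in\partial f(\mathbf y)$, and compute $\beta$ from (1) with $\mathbf x=\mathbf x_k$. If $f(\mathbf y)\le f(\mathbf x_k)-\theta_k\varepsilon_Ttw_k$, set $t_A=t$. Otherwise, set $t_U=t$.

*Step 2:* (*Serious step.*) Return $(\mathbf y,\boldsymbol\xi,\beta)$ if $f(\mathbf y)\le f(\mathbf x_k)-\theta_k\varepsilon_Ltw_k$ and either $t\ge t_{min}$ or $\beta>\theta_k\varepsilon_Aw_k$.

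*Step 3:* (*Null step.*) Return $(\mathbf y,\boldsymbol\xi,\beta)$ if $-\beta+\theta_k\mathbf d_k^T\boldsymbol\xi\ge-\theta_k\varepsilon_Rw_k$.

*Step 4:* Choose a new $t$ in $[t_A,t_U]$ whose distance from both ends is at least a fixed fraction of $t_U-t_A$. Go to Step 1.

In [12] the stopping test has a second requirement, and the null step test may be skipped a bounded number of times. Neither feature affects our arguments.

**The original rule.** In [12], $D_1=I$. After a serious step, $D_{k+1}$ is obtained by applying BFGS updates, oldest pair first, to $\vartheta I$, where $\vartheta=\mathbf s_k^T\mathbf u_k/\mathbf u_k^T\mathbf u_k$ (see [7]). The updates use the stored pairs and the newest pair, provided that $\mathbf s_k^T\mathbf u_k>0$. After a null step, SR1 updates are used. The matrix $\varrho I$, with $\varrho\in(0,1/2)$, is added if $\tilde{\boldsymbol\xi}_k^TD_k\tilde{\boldsymbol\xi}_k<\varrho\|\tilde{\boldsymbol\xi}_k\|^2$, and also in certain null steps. Finally,
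$$\theta_k=\min\{1,C/\|\mathbf d_k\|\}$$
with a constant $C>0$.

At most $m_c$ pairs are stored, and two storage conventions appear in [12]. In its Algorithm 3, every pair with $\mathbf s_k^T\mathbf u_k>0$ is stored. In the version described at the end of its Section 2, such a pair is used once, but it is stored only if also
$$\mathbf d_k^T\mathbf u_k>-\tilde{\boldsymbol\xi}_k^T\mathbf s_k.\tag{2}$$
We treat both conventions.

The proof of [12, Theorem 12] concludes that $w_k\to0$ from the fact that $\theta_kt_kw_k\to0$, where $t_k$ is the step size. But nothing bounds the BFGS matrices from above, so $\theta_k$ may tend to zero. We now show that this can happen. The first step is to compute the matrix that follows a very small change of the gradient.

LEMMA 1. *Let $n=2$. Fix nonzero steps $\mathbf s_i,\dots,\mathbf s_k$, and put $\mathbf e_j=\mathbf s_j/\|\mathbf s_j\|$. For $i\le j<k$, fix $\mathbf u_j$ with $\mathbf u_j^T\mathbf s_j>0$ and $\mathbf u_j^T\mathbf s_{j+1}\ne0$. Let $\boldsymbol\nu,\boldsymbol\tau$ be orthonormal with $\boldsymbol\nu^T\mathbf s_k<0$, and let $\mathbf u_k=-b\boldsymbol\nu$. As $b\downarrow0$, the limited memory BFGS matrix $D$ formed from these pairs satisfies*
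$$\frac{\mathbf s_k^T\mathbf u_k}{\|\mathbf s_k\|^2}\,D\ \to\ \mathbf e_k\mathbf e_k^T+\frac1P\boldsymbol\tau\boldsymbol\tau^T,\qquad P=\prod_{j=i}^{k-1}\left(\frac{\mathbf u_j^T\mathbf e_j}{\mathbf u_j^T\mathbf e_{j+1}}\right)^2 .$$

PROOF. Let $J$ be the rotation by a right angle, and put $p_j=\mathbf s_j^T\mathbf u_j$. In the plane, the BFGS update of a Hessian approximation $B$ by the $j$th pair is
$$B^+=\kappa_j(J\mathbf s_j)(J\mathbf s_j)^T+\frac{\mathbf u_j\mathbf u_j^T}{p_j},\qquad \kappa_j=\frac{\det B}{\mathbf s_j^TB\mathbf s_j},$$
and $\det B^+=\kappa_jp_j$. Hence $\kappa_i=1/(\vartheta\|\mathbf s_i\|^2)$ and
$$\kappa_{j+1}=\frac{\kappa_jp_j}{\kappa_j(\mathbf s_{j+1}^TJ\mathbf s_j)^2+(\mathbf u_j^T\mathbf s_{j+1})^2/p_j}.$$
Since $1/\vartheta=b^2/p_k\to0$, induction gives $\kappa_j\to0$ and $\vartheta\kappa_k\|\mathbf s_k\|^2\to P$. Inverting the last matrix yields
$$D=\frac{\mathbf s_k\mathbf s_k^T}{p_k}+\frac{b^2\,\boldsymbol\tau\boldsymbol\tau^T}{\kappa_kp_k^2}
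=\frac{\|\mathbf s_k\|^2}{p_k}\left(\mathbf e_k\mathbf e_k^T+\frac{\boldsymbol\tau\boldsymbol\tau^T}{\vartheta\kappa_k\|\mathbf s_k\|^2}\right).\qquad\square$$

THEOREM 2. *Let $n\ge2$. Fix the parameters of the original rule and of Algorithm 1, either storage convention, and any deterministic rule for the initial step size. There is a convex $C^\infty$ function $f$, with Lipschitz continuous gradient and bounded level sets, for which the run from $\mathbf x_1=\mathbf 0$ has the following properties.*

*(i) Every step is a serious step accepted at the first trial, and every $D_k$ is positive definite.*

*(ii) The sequence $(\mathbf x_k)$ is bounded and does not converge.*

*(iii) The gradients $\nabla f(\mathbf x_k)$ converge to a nonzero vector. Thus no accumulation point is stationary.*

PROOF. We let the iterates travel back and forth in a plane, along paths that become more and more nearly level. Each step crosses one very weak, smoothed kink.

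*Constants.* All steps will have lengths between $\ell_-=t_{min}C$ and $\ell_+=t_{max}C$. Put $R=\ell_+/\ell_-$. Choose $\eta\in(0,1)$, and then $\delta>0$ with $1/\delta$ an integer, so that $A=\ln(200/\eta)$ satisfies
$$10^5AR\eta\le1,\qquad 10^5ARm_c\delta\le1.\tag{3}$$
Let $N=\lceil 2A/\delta\rceil$. Let $\boldsymbol\xi_1=(0,\Gamma)$, where $\Gamma>C+2$ and $\varrho(\Gamma-1)^2>\varepsilon$. Put $M=m_c$ under the first storage convention and $M=1$ under the second.

*Construction.* The steps are grouped into *passes*, directed alternately to the right and to the left, starting to the right. Step $k$ is the last step of its pass, called a *turn*, if the first coordinate of $\mathbf x_k$, signed in the direction of the pass, is at least $N\ell_+$. The other steps are *ordinary*. Each turn is preceded by at least $N$ ordinary steps of its pass.

Suppose that $\mathbf x_k$, $\boldsymbol\xi_k$ and $\mathbf s_k$ are known. Let $\mathbf g_k=\boldsymbol\xi_k/\|\boldsymbol\xi_k\|$, and let $\mathbf h_k$ be the unit vector orthogonal to $\mathbf g_k$ in the direction of the pass. Write
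$$\mathbf e_k=\cos\varphi_k\,\mathbf h_k-\sin\varphi_k\,\mathbf g_k,\qquad 0<\varphi_k\le\pi/2,$$
so that $\varphi_1=\pi/2$. Let $P_k$ be the product in Lemma 1 for the last $\min\{k,M\}$ pairs. We shall keep each of its factors below $1+3\delta$, so that $P_k\le2$.

Put $c_k=\delta$ for an ordinary step and $c_k=-(1+\eta)$ for a turn. Define $\psi_k\in(-\pi/2,\pi/2)$ by $\sin\psi_k=c_kP_k\sin\varphi_k$, and set
$$\boldsymbol\tau_k=\cos\psi_k\,\mathbf h_k-\sin\psi_k\,\mathbf g_k,\qquad \boldsymbol\nu_k=\sin\psi_k\,\mathbf h_k+\cos\psi_k\,\mathbf g_k,\qquad \mathbf z_k=\mathbf x_k+\tfrac12\mathbf s_k .$$
Then $\boldsymbol\nu_k^T\mathbf e_k=-\sin(\varphi_k-\psi_k)<0$. For a small $b_k>0$, we prescribe at $\mathbf x_{k+1}=\mathbf x_k+\mathbf s_k$ the gradient and the value
$$\boldsymbol\xi_{k+1}=\boldsymbol\xi_k-b_k\boldsymbol\nu_k,\qquad 
\boldsymbol\xi_1^T\mathbf x_{k+1}-\sum_{j\le k}b_j\boldsymbol\nu_j^T(\mathbf x_{k+1}-\mathbf z_j).\tag{4}$$

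For small $b_k$, condition (2) fails. Hence the last $\min\{k,M\}$ pairs determine $D_{k+1}$ under either convention. By Lemma 1, as $b_k\downarrow0$, the direction of $\mathbf d_{k+1}$ tends to that of
$$\mathbf v=\mathbf e_k+c_k\boldsymbol\tau_k,$$
while $\|\mathbf d_{k+1}\|$ and $w_{k+1}$ tend to infinity. So no correction is added, the method does not stop, and $\|\theta_{k+1}\mathbf d_{k+1}\|=C$. Since $\boldsymbol\nu_k^T\mathbf v=\boldsymbol\nu_k^T\mathbf e_k$, the new factor in the product tends to $\|\mathbf v\|^2$.

*Angles.* In an ordinary step, $0<\sin\psi_k\le2\delta\varphi_k$ and $1\le\|\mathbf v\|\le1+\delta$. The vector $\mathbf v$ is obtained by rotating $\mathbf e_k$ towards $\boldsymbol\tau_k$ through an angle with sine $\delta\sin(\varphi_k-\psi_k)/\|\mathbf v\|$. Thus, for small $b_k$,
$$(1-2\delta)\varphi_k<\varphi_{k+1}<(1-\delta/2)\varphi_k.\tag{5}$$

Consider a turn with $\varphi_k\le\eta/100$. Then $-3\varphi_k\le\psi_k<0$, and
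$$\mathbf v^T\mathbf h_k\in[-1.01\eta,-0.99\eta],\qquad -\mathbf v^T\mathbf g_k=(1+c_k^2P_k)\sin\varphi_k\in[0.99\varphi_k,\,3.5\varphi_k].$$
So the direction is reversed, $\|\mathbf v\|<1$, and for small $b_k$
$$\varphi_k/(2\eta)<\varphi_{k+1}<4\varphi_k/\eta.\tag{6}$$

In both cases the new factor is below $1+3\delta$. Since $(1-\delta/2)^N\le\eta/200$, the angle at the first turn is below $\eta/100$, and it shrinks by a factor of at least $50$ from one turn to the next. Hence the assumption made for turns holds, and $\sum_k\varphi_k\le4/\delta$.

We also take $b_k\le2^{-k}$ so small that
$$\boldsymbol\xi_{k+1}^T\mathbf s_k\le\tfrac12\boldsymbol\xi_k^T\mathbf s_k,\qquad 
\angle(\mathbf g_k,\mathbf g_{k+1})\le\delta^22^{-k-1}\min_{j\le k}\varphi_j.\tag{7}$$
Then $\mathbf g_k$ converges to a unit vector $\mathbf g$, and $\angle(\mathbf g_k,\mathbf g)\le\delta^2\varphi_k$. Every pass is finite, and the first coordinates of the iterates are at most $(N+2)\ell_+$ in absolute value.

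Call $\mathbf g^T\mathbf x$ the *height* of $\mathbf x$. Step $k$ lowers the height by at least $\ell_-\varphi_k/2$, and the total drop is at most $5\ell_+/\delta$. It follows that
$$\|\mathbf x_k\|\le8A\ell_+/\delta .\tag{8}$$
In particular, the coordinate of an iterate orthogonal to $\mathbf g$ differs from its first coordinate by at most $\ell_+$.

*Separation.* With $r_k=\ell_-\varphi_k/8$, we claim that
$$\boldsymbol\nu_k^T(\mathbf x_j-\mathbf z_k)\ge r_k\quad(j\le k),\qquad \boldsymbol\nu_k^T(\mathbf x_j-\mathbf z_k)\le-r_k\quad(j>k).\tag{9}$$
Let $H$ be the height of $\mathbf x_j-\mathbf z_k$. Let $Y$ be its coordinate orthogonal to $\mathbf g$, signed in the direction of the pass containing step $k$. By (3) and (8),
$$\big|\boldsymbol\nu_k^T(\mathbf x_j-\mathbf z_k)-H\cos\psi_k-Y\sin\psi_k\big|\le\ell_-\varphi_k/100 .$$
The number $H$ has the sign required in (9), and $|H|\ge\ell_-\varphi_k/4$. Also $\cos\psi_k\ge0.9$. It therefore suffices to show that $Y\sin\psi_k$ either has the sign of $H$ or is at most $|H|/4$ in absolute value. There are three cases. In each, (3) supplies the final comparison.

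1. Let $j>k$, and put $q=\min\{j-k,1/\delta\}$. Then $|Y|\le16A\ell_+q$. By (5) and (6), the angle decreases by a factor of at most $8$ within $1/\delta$ steps.
   - If step $k$ is ordinary, then $|H|\ge\ell_-\varphi_kq/16$ and $\sin\psi_k\le2\delta\varphi_k$.
   - If it is a turn and $j=k+1$, then $Y>0>\psi_k$, so the signs agree.
   - If it is a turn and $j\ge k+2$, then $|H|\ge\ell_-\varphi_kq/(64\eta)$ by (6), and $|\sin\psi_k|\le3\varphi_k$.

2. Let $j\le k$, with step $j$ in the same pass, and put $q=k-j+1$. Then $H\ge\ell_-\varphi_kq/4$ and $|Y|\le\ell_+q$. This suffices for an ordinary step. For a turn, both $Y$ and $\psi_k$ are negative.

3. Let step $j$ belong to an earlier pass, and let step $k$ be the $q$th step of its own pass. Then $H\ge\ell_-\varphi_kq/4$. For an ordinary step only negative $Y$ matters, and $Y\ge-(q+4)\ell_+$. For a turn only positive $Y$ matters, and we have $Y\le4\ell_+$ and $q\ge1/\delta$.

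This proves (9).

*The function.* Let $\chi$ be a convex $C^\infty$ function with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. Regard the plane as a coordinate plane of $\mathbb R^n$, and define
$$f(\mathbf x)=\boldsymbol\xi_1^T\mathbf x+\sum_{k\ge1}b_kr_k\,\chi\!\left(-\frac{\boldsymbol\nu_k^T(\mathbf x-\mathbf z_k)}{r_k}\right)+(\Gamma+1)\,\chi\!\left(\|\mathbf x\|-\frac{8A\ell_+}{\delta}-2\right).$$
Since $r_k$ is known before $b_k$ is chosen, we may also require that the derivatives of orders $1,\dots,k+1$ of the $k$th summand be bounded by $2^{-k}$. Then $f$ is convex and $C^\infty$, with a bounded Hessian and bounded level sets.

By (8) and (9), the values and gradients of $f$ at the iterates are those in (4). By convexity and (7),
$$f(\mathbf x_{k+1})-f(\mathbf x_k)\le\boldsymbol\xi_{k+1}^T\mathbf s_k\le\tfrac12\boldsymbol\xi_k^T\mathbf s_k=-\tfrac12\theta_kt_kw_k .$$
So the first trial is accepted as a serious step, and the constructed sequence is the run of the method. Its steps have length at least $\ell_-$, and $\boldsymbol\xi_k$ converges to a vector of norm at least $\Gamma-1$. □

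The run contains no null steps. The theorem therefore applies equally to the ordinary limited memory BFGS method with truncated steps and an Armijo test.

**The modified rule.** Fix $0<\varrho\le1\le\Lambda$ and set $\theta_k=1$. Form the limited memory BFGS or SR1 matrix, taking $I$ if it is undefined. Let $D$ be the matrix obtained by projecting its eigenvalues onto $[\varrho,\Lambda]$. Set $D_k=D$, unless $k>m$ and $\tilde{\boldsymbol\xi}_k^TD\tilde{\boldsymbol\xi}_k>\tilde{\boldsymbol\xi}_k^TD_{k-1}\tilde{\boldsymbol\xi}_k$, in which case set $D_k=D_{k-1}$.

A limited memory matrix is a multiple of $I$ plus a symmetric matrix of rank $O(m_c)$. A thin QR factorization and a small eigenvalue problem therefore give $D$ in $O(nm_c^2+m_c^3)$ operations, with $O(nm_c+m_c^2)$ storage. The analysis uses only the properties
$$\varrho I\preceq D_k\preceq\Lambda I,\qquad \tilde{\boldsymbol\xi}_k^T(D_k-D_{k-1})\tilde{\boldsymbol\xi}_k\le0\quad\text{for }k>m.\tag{10}$$

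## 3 Convergence Analysis

We begin with the inequality for aggregates (Theorem 3) and the convergence criterion (Corollary 4), which do not depend on any particular algorithm. We then turn to the modified method. After estimating its progress (Lemma 5), we prove stationarity of accumulation points for general Lipschitz functions (Theorem 6). Finally, for definable functions, we show that the line search is finite (Lemma 7) and that the iterates converge (Theorem 8).

Throughout, *definable* means definable in a fixed o-minimal structure on the real field. We use the following known facts.

- (D1) A definable function on $(0,\eta)$ is $C^1$ and monotone on some smaller interval $(0,\eta')$. A definable family of nonempty sets has a definable selection [11].
- (D2) If $f$ is definable and locally Lipschitz continuous, then the graph of $\partial f$ is definable. Moreover, along every absolutely continuous curve $\mathbf y(s)$ and for almost every $s$,
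$$(f\circ\mathbf y)'(s)=\boldsymbol\xi^T\mathbf y'(s)\qquad\text{for all }\boldsymbol\xi\in\partial f(\mathbf y(s))$$
(see [5] and [9, Theorem 5.8]). For a definable curve the exceptional set is definable, and hence finite.

By (D1), a bounded definable function $h$ on $(0,\eta)$ has an integrable derivative near $0$. It also satisfies
$$s\,h'(s)\to0\qquad\text{as }s\downarrow0,\tag{11}$$
because $s|h'(s)|$ has a limit, and a positive limit would contradict integrability.

Let $X$ be a closed ball. An *aggregate* at $\mathbf x\in X$ is a finite family of points $\mathbf y_i\in X$, subgradients $\boldsymbol\xi_i\in\partial f(\mathbf y_i)$ and weights $\lambda_i\ge0$ with sum one. Its *norm*, *mean distance* and *mean error* are
$$G=\Big\|\sum_i\lambda_i\boldsymbol\xi_i\Big\|,\qquad \sigma=\sum_i\lambda_i\|\mathbf x-\mathbf y_i\|,\qquad \alpha=\sum_i\lambda_i|e_i|,$$
where $e_i=f(\mathbf x)-f(\mathbf y_i)-\boldsymbol\xi_i^T(\mathbf x-\mathbf y_i)$.

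THEOREM 3. *Let $f$ be definable and locally Lipschitz continuous, and let $c\in\mathbb R$ and $\kappa\in(0,1)$. There exist $\eta>0$ and a positive nondecreasing definable function $\mu$ on $(0,\eta)$, with $\int_0^\eta ds/\mu(s)<\infty$, that have the following property. If $\mathbf x\in X$ and $s=f(\mathbf x)-c\in(0,\eta)$, then every aggregate at $\mathbf x$ satisfies*
$$\alpha>\kappa s\qquad\text{or}\qquad G+\sigma\ge\mu(s).\tag{12}$$

PROOF. As in Kurdyka's proof of the classical inequality [16], we follow a curve of worst points. The new ingredient is the derivative of the linearization errors along this curve.

By Carathéodory's theorem, applied to the vectors $(\boldsymbol\xi_i,\|\mathbf x-\mathbf y_i\|,|e_i|)$, it suffices to consider aggregates with $n+3$ terms. Let $\mathcal C(s)$ be the set of pairs consisting of a point $\mathbf x\in X$ with $f(\mathbf x)=c+s$ and such an aggregate at $\mathbf x$ with $\alpha\le\kappa s$. These sets are compact and form a definable family. If they are empty for all small $s>0$, there is nothing to prove. Otherwise, they are nonempty for all small $s>0$.

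Let $\mu(s)$ be the minimum of $G+\sigma$ over $\mathcal C(s)$, and select a minimizer definably. We obtain bounded definable functions $\mathbf x(s)$, $\mathbf y_i(s)$, $\boldsymbol\xi_i(s)$, $\lambda_i(s)$ and $e_i(s)$. On a short interval $(0,\eta)$ they are $C^1$, their coordinates are monotone, and (D2) holds along each $\mathbf y_i$.

We differentiate $e_i$, using $(f\circ\mathbf x)'=1$ and $(f\circ\mathbf y_i)'=\boldsymbol\xi_i^T\mathbf y_i'$. The terms containing $\mathbf y_i'$ cancel, and
$$e_i'=1-\boldsymbol\xi_i^T\mathbf x'-(\mathbf x-\mathbf y_i)^T\boldsymbol\xi_i' .$$
Multiplying by $\lambda_i$ and summing gives
$$1\le\sum_i\lambda_i|e_i'|+G\,\|\mathbf x'\|+\sigma\sum_i\|\boldsymbol\xi_i'\|.\tag{13}$$

We next bound the first sum. The functions $q_i=\lambda_i|e_i|/s$ are bounded and definable. Their limits $l_i$ at $0$ satisfy $\sum_il_i\le\kappa$. By (11),
$$(\lambda_i|e_i|)'=q_i+sq_i'\to l_i.$$
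We claim that $\limsup_{s\downarrow0}\lambda_i|e_i'|\le l_i$.

If $e_i$ has a nonzero limit, then $\lambda_i=O(s)$, and $\lambda_ie_i'\to0$ by (11). If $e_i\to0$, then $|e_i|$ is nondecreasing, so that
$$\lambda_i|e_i'|=(\lambda_i|e_i|)'-\lambda_i'|e_i| .$$
When $\lambda_i$ is nondecreasing, the claim follows at once. Otherwise $\lambda_i$ has a positive limit at $0$. Then $e_i=O(s)$, and $\lambda_i'|e_i|\to0$ by (11). This proves the claim.

After decreasing $\eta$, we deduce from (13) that
$$\frac{1-\kappa}{2}\le\mu(s)\Big(\|\mathbf x'(s)\|+\sum_i\|\boldsymbol\xi_i'(s)\|\Big).$$
The expression in parentheses is integrable. Hence $\mu$ is positive and $1/\mu$ is integrable. Finally, $\mu$ is monotone near $0$. If it is decreasing there, we replace it by a positive constant lower bound. □

COROLLARY 4. *Let $f$ be definable and locally Lipschitz continuous. Let $(\mathbf x_k)\subset X$ satisfy $f(\mathbf x_{k+1})<f(\mathbf x_k)$ whenever $\mathbf x_{k+1}\ne\mathbf x_k$. Suppose that each $\mathbf x_k$ has an aggregate for which*
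$$f(\mathbf x_k)-f(\mathbf x_{k+1})\ge c_0\,\|\mathbf x_{k+1}-\mathbf x_k\|\,N_k,\tag{14}$$
*where $c_0>0$ is fixed and either*

*(a) $N_k=G_k+\sigma_k+\sqrt{\alpha_k}$, or*

*(b) $N_k=G_k+\sigma_k^{\,a}$ with a fixed $a\in(0,1)$.*

*Then $\sum_k\|\mathbf x_{k+1}-\mathbf x_k\|<\infty$. In particular, $(\mathbf x_k)$ converges.*

PROOF. Put $c=\lim f(\mathbf x_k)$ and $s_k=f(\mathbf x_k)-c$. If some $s_k$ is zero, the sequence is eventually constant. Otherwise, we apply Theorem 3 with $\kappa=1/2$.

Let $L$ bound the subgradients on $X$, so that $\alpha_k\le2L\sigma_k$. For large $k$, (12) gives $N_k\ge\nu(s_k)$, where
$$\nu(s)=\min\{\mu(s),\sqrt{s/2}\}\ \text{ in case (a)},\qquad \nu(s)=\min\{\mu(s),1,(s/4L)^a\}\ \text{ in case (b)}.$$
The function $\nu$ is nondecreasing and $1/\nu$ is integrable at $0$. Hence, for large $k$,
$$\sum_{j\ge k}\|\mathbf x_{j+1}-\mathbf x_j\|\le\frac1{c_0}\sum_{j\ge k}\frac{s_j-s_{j+1}}{\nu(s_j)}\le\frac1{c_0}\int_0^{s_k}\frac{ds}{\nu(s)}.\tag{15}$$
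□

Condition (14) is the form that the usual descent tests take. Consider a proximal bundle method [14, 18] with bounded iterates and trial points, with $\gamma>0$, and with weights $u_k$ in a compact subset of $(0,\infty)$. A serious step has length $t_kG_k/u_k$ and decreases $f$ by at least a fixed multiple of $t_k(G_k^2/u_k+\tilde\beta_k)$.

- If $\tilde\beta_k$ is at least the weighted mean of the individual measures (1), then (a) holds for $1\le\omega\le2$.
- If aggregates are carried across serious steps, one may know only that $\tilde\beta_k\ge\gamma\sigma_k^\omega$. Then (b) holds for $1\le\omega<2$.

Case (b) also covers the Armijo steps of gradient sampling [6], provided that a step is taken only when $G_k$ exceeds a fixed power $a<1$ of the sampling radius.

The exponents in Corollary 4 cannot be improved. Given $\omega>2$, choose a rational $p\in(1,\omega/2]$, and let $f(\mathbf x)=|x_2|^p-|x_1|^p$ on $\mathbb R^3$. At $\mathbf x=(0,s^{1/p},z)$, take with equal weights the gradients at $(\pm r,0,z)$, where $(p-1)r^p=s$. Then $G=\alpha=0$ and $\sigma^{\omega/2}=O(s)$. Let $s_k=2^{-k}$, and let $z_k$ alternate between $0$ and $1$. This sequence does not converge, but it satisfies (14) with $N_k=G_k+\sigma_k^{\omega/2}+\sqrt{\alpha_k}$.

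Similarly, take $f(\mathbf x)=|x_1|$ on $\mathbb R^2$, the point $\mathbf x=(s,z)$ and the zero subgradient at $(0,z)$. This shows that neither $a=1$ in Corollary 4 nor $\kappa=1$ in Theorem 3 is admissible.

We now consider Algorithm 1 with the modified rule. From here on we assume that $\gamma>0$ and that the level set $\{\mathbf x\mid f(\mathbf x)\le f(\mathbf x_1)\}$ is bounded. The constants $c_1,c_2,\dots$ are positive. They depend only on the parameters, the size of the level set and a Lipschitz constant of $f$ on a ball containing the trial points. The null step estimate below is that of [12, 20], and we include its short proof.

LEMMA 5. *All trial points lie in a fixed closed ball $X$, and the following hold.*

*(i) After $j\ge1$ consecutive null steps, $w_k\le c_1/j$.*

*(ii) A serious step satisfies*
$$f(\mathbf x_k)-f(\mathbf x_{k+1})\ge c_2w_k^{3/2}\qquad\text{and}\qquad f(\mathbf x_k)-f(\mathbf x_{k+1})\ge c_3\|\mathbf x_{k+1}-\mathbf x_k\|\sqrt{w_k}.$$

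*(iii) At each iteration there is an aggregate at $\mathbf x_k$ with $w_k\ge\varrho G_k^2+\alpha_k+\gamma\sigma_k^\omega$.*

PROOF. By Step 4 and (10), $w_k$ does not increase during null steps. So $w_k\le\Lambda L_0^2$, where $L_0$ bounds the subgradients on the level set. Also $\|\mathbf d_k\|^2\le\Lambda w_k$. Thus the trial points lie in a ball $X$. Let $L\ge L_0$ bound the subgradients on $X$.

(i) Write $\|\boldsymbol\xi\|_k^2=\boldsymbol\xi^TD_k\boldsymbol\xi$. A null step gives $\beta_{k+1}+\tilde{\boldsymbol\xi}_k^TD_k\boldsymbol\xi_{k+1}\le\varepsilon_Rw_k$. Moreover, $\|\tilde{\boldsymbol\xi}_k\|_k^2+\tilde\beta_k\ge w_k/2$. For $\lambda\in[0,1]$, Step 4 and (10) therefore give
$$\begin{aligned}w_{k+1}&\le\|\tilde{\boldsymbol\xi}_k+\lambda(\boldsymbol\xi_{k+1}-\tilde{\boldsymbol\xi}_k)\|_k^2+2\lambda\beta_{k+1}+2(1-\lambda)\tilde\beta_k\\&\le w_k-\lambda(1-2\varepsilon_R)w_k+4\lambda^2\Lambda L^2 .\end{aligned}$$
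The choice $\lambda=(1-2\varepsilon_R)w_k/(8\Lambda L^2)$ yields $w_{k+1}\le w_k-w_k^2/c_1$, with $c_1=16\Lambda L^2/(1-2\varepsilon_R)^2$. Hence each null step increases $1/w_k$ by at least $1/c_1$.

(ii) The decrease is at least $\varepsilon_Lt_kw_k$, and the step has length $t_k\|\mathbf d_k\|\le t_k\sqrt{\Lambda w_k}$. This gives the second inequality.

If $t_k\ge t_{min}$, the first inequality follows because $w_k$ is bounded. Otherwise $\beta_{k+1}>\varepsilon_Aw_k$. On $X$, the measure (1) is at most $c_4\|\mathbf x-\mathbf y\|$. So $\varepsilon_Aw_k\le c_4t_k\sqrt{\Lambda w_k}$, and $t_k$ is at least a constant multiple of $\sqrt{w_k}$.

(iii) By induction, $(\tilde{\boldsymbol\xi}_k,\tilde\beta_k)$ is a convex combination of $(\boldsymbol\xi_m,0)$ and the pairs $(\boldsymbol\xi_j,\beta_j)$ with $m<j\le k$. All these measures refer to the point $\mathbf x_k=\mathbf x_m$. Each $2\beta_j$ is at least the sum of the two terms in (1). The claim follows from (10) and the convexity of $t\mapsto t^\omega$. □

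THEOREM 6. *Let $f$ be locally Lipschitz continuous with a bounded level set, let $\gamma>0$, and use the modified rule. Suppose that every line search terminates.*

*(i) If $\varepsilon\in(0,1]$, the method stops within $O(\varepsilon^{-3/2})$ serious steps and $O(\varepsilon^{-5/2})$ iterations.*

*(ii) If $\varepsilon=0$, the method either stops at a stationary point, or all accumulation points of $(\mathbf x_k)$ are stationary.*

PROOF. While $w_k>\varepsilon$, each serious step decreases $f$ by at least $c_2\varepsilon^{3/2}$, and there are at most $c_1/\varepsilon$ consecutive null steps. This proves (i).

For (ii), suppose first that $\mathbf x_k\to\bar{\mathbf x}$ and $w_k\to0$ along a subsequence. By Lemma 5(iii), $G_k\to0$ and $\sigma_k\to0$. For any $r>0$, the points of the aggregate farther than $r$ from $\mathbf x_k$ have total weight at most $\sigma_k/r$. Hence $\mathbf 0$ belongs to the closed convex hull of the subgradients at points within $2r$ of $\bar{\mathbf x}$. Since $\partial f$ is upper semicontinuous with compact convex values, $\mathbf 0\in\partial f(\bar{\mathbf x})$. The same argument applies if the method stops with $w_k=0$.

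If there are finitely many serious steps, then $\mathbf x_k$ is eventually constant and $w_k\to0$ by Lemma 5(i). If there are infinitely many, then $w_k\to0$ along them by Lemma 5(ii). In that case each iterate is the starting point of a serious step, so every accumulation point is a limit of such starting points. □

The count in (i) is obtained in the same way as the bounds for Goldstein-type methods in [22]. The next lemma specializes the usual termination argument for the line search [20].

LEMMA 7. *Let $f$ be definable and locally Lipschitz continuous, and let $\theta_k=1$ and $w_k>0$. Then Algorithm 2 terminates.*

PROOF. Suppose that it does not, and put $\phi(t)=f(\mathbf x_k+t\mathbf d_k)$. The numbers $t_A$ and $t_U$ converge to a common limit $t^*$. The inequality $\phi(t)\le\phi(0)-\varepsilon_Ttw_k$ holds at each $t_A$, and hence at $t^*$. It fails at each $t_U$, including the first, since the first trial was not accepted.

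Thus infinitely many trials $t=t_U>t^*$ occur, and they satisfy
$$\frac{\phi(t)-\phi(t^*)}{t-t^*}>-\varepsilon_Tw_k.$$
By (D1) and (D2), along these trials $\mathbf d_k^T\boldsymbol\xi=\phi'(t)$ eventually, and this number converges to the right derivative of $\phi$ at $t^*$. That derivative is at least $-\varepsilon_Tw_k$.

If $t^*=0$, then $\beta\to0$. If $t^*>0$, the descent test in Step 2 holds near $t^*$, because $\varepsilon_L<\varepsilon_T$. Since no serious step is taken, $\beta\le\varepsilon_Aw_k$ for these trials. In both cases
$$\liminf\,(-\beta+\mathbf d_k^T\boldsymbol\xi)\ge-(\varepsilon_A+\varepsilon_T)w_k>-\varepsilon_Rw_k,$$
so a null step is eventually taken. This is a contradiction. □

THEOREM 8. *Let $f$ be definable and locally Lipschitz continuous with a bounded level set. Use the modified rule with $\gamma>0$, $1\le\omega\le2$ and $\varepsilon=0$. Then either the method stops at a stationary point, or*
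$$\sum_{k}\|\mathbf x_{k+1}-\mathbf x_k\|<\infty$$
*and $(\mathbf x_k)$ converges to a stationary point $\bar{\mathbf x}$. If $f$ is semialgebraic, there is a $p\in[1/2,1)$ such that*
$$f(\mathbf x_k)-f(\bar{\mathbf x})=O\big(k^{-1/(5p-1)}\big),\qquad \|\mathbf x_k-\bar{\mathbf x}\|=O\big(k^{-(1-p)/(5p-1)}\big),$$
*where $k$ counts both serious and null steps.*

PROOF. All line searches are finite by Lemma 7. Since $\sigma_k$ is bounded and $\omega\le2$, Lemma 5(iii) gives
$$\sqrt{w_k}\ge c_5\,(G_k+\sigma_k+\sqrt{\alpha_k}).\tag{16}$$
By Lemma 5(ii), condition (14) holds in case (a) for serious steps. It holds trivially for null steps. So the path has finite length by Corollary 4, and its limit is stationary by Theorem 6.

Now let $f$ be semialgebraic, and put $s_k=f(\mathbf x_k)-f(\bar{\mathbf x})$. We may assume that $s_k>0$ for all $k$. The function $\nu$ in the proof of Corollary 4 is semialgebraic, so near $0$ it is asymptotic to a constant multiple of a power of $s$. As $1/\nu$ is integrable and $\nu(s)\le\sqrt s$, the exponent $p$ lies in $[1/2,1)$. By (16), $w_k$ is at least a constant multiple of $s_k^{2p}$ for large $k$.

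Consider the iterations with $s/2<s_k\le s$, for small $s$. By Lemma 5, they contain $O(s^{1-3p})$ serious steps, and each run of null steps among them has length $O(s^{-2p})$. So there are $O(s^{1-5p})$ such iterations. Summing over dyadic values of $s$ gives $k=O(s_k^{1-5p})$, which is the first estimate. The second follows from (15), which gives $\|\mathbf x_k-\bar{\mathbf x}\|=O(s_k^{1-p})$. □

## 4 Conclusion

We have shown that aggregates of subgradients obey a Łojasiewicz-type inequality for every definable, locally Lipschitz continuous function. For the descent tests of bundle methods, it implies convergence of bounded iterates under the conditions of Corollary 4. The limited memory bundle method in its original form can fail on a smooth convex function. Once its eigenvalues are bounded, and with $\gamma>0$ and $1\le\omega\le2$, it converges to a single stationary point on definable problems with a bounded level set.

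Several questions remain open. Our examples for $\omega>2$ show that the criterion fails, but they are not runs of a particular algorithm. Methods that carry aggregates across serious steps are covered only for $\omega<2$. Finally, the function in Theorem 2 is built from infinitely many smoothed kinks, and we do not know whether the same mechanism can defeat the original method on a semialgebraic function.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16:531–547, 2005.

[2] A. Asl and M. L. Overton. Analysis of limited-memory BFGS on a class of nonsmooth convex functions. arXiv:1810.00292.

[3] F. Atenas, C. Sagastizábal, P. J. S. Silva, and M. Solodov. A unified analysis of descent sequences in weakly convex optimization, including convergence rates for bundle methods. *SIAM Journal on Optimization*, 33:89–115, 2023.

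[4] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137:91–129, 2013.

[5] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization*, 18:556–572, 2007.

[6] J. V. Burke, A. S. Lewis, and M. L. Overton. A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. *SIAM Journal on Optimization*, 15:751–779, 2005.

[7] R. H. Byrd, J. Nocedal, and R. B. Schnabel. Representations of quasi-Newton matrices and their use in limited memory methods. *Mathematical Programming*, 63:129–156, 1994.

[8] Y.-H. Dai. Convergence properties of the BFGS algorithm. *SIAM Journal on Optimization*, 13:693–701, 2002.

[9] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20:119–154, 2020.

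[10] D. Davis and L. Jiang. A nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064.

[11] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84:497–540, 1996.

[12] M. Haarala, K. Miettinen, and M. M. Mäkelä. Limited memory bundle method for large-scale nonsmooth optimization: Convergence analysis. Report, Department of Mathematical Information Technology, University of Jyväskylä.

[13] N. Haarala, K. Miettinen, and M. M. Mäkelä. Globally convergent limited memory bundle method for large-scale nonsmooth optimization. *Mathematical Programming*, 109:181–205, 2007.

[14] K. C. Kiwiel. *Methods of Descent for Nondifferentiable Optimization.* Lecture Notes in Mathematics 1133. Springer-Verlag, Berlin, 1985.

[15] S. Kong and A. S. Lewis. Lipschitz minimization and the Goldstein modulus. arXiv:2405.12655.

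[16] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48:769–783, 1998.

[17] A. S. Lewis and F. M. Pirani. Strong growth and Goldstein subgradients in piecewise smooth optimization. arXiv:2608.20642.

[18] M. M. Mäkelä and P. Neittaanmäki. *Nonsmooth Optimization: Analysis and Algorithms with Applications to Optimal Control.* World Scientific, Singapore, 1992.

[19] D. Noll. Convergence of non-smooth descent methods using the Kurdyka–Łojasiewicz inequality. *Journal of Optimization Theory and Applications*, 160:553–572, 2014.

[20] J. Vlček and L. Lukšan. Globally convergent variable metric method for nonconvex nondifferentiable unconstrained minimization. *Journal of Optimization Theory and Applications*, 111:407–430, 2001.

[21] Y. Xie. BFGS on convex nonsmooth functions: Convergence and failure. arXiv:2611.39599.

[22] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In *Proceedings of the 37th International Conference on Machine Learning*, 2020.
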